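# Lot Sizing with Minimum Order Quantity Close to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In single item lot sizing with minimum order quantity $l$ and capacity $l+\varepsilon$, we ask how much inventory the slack $\varepsilon$ saves compared with lots of fixed size $l$. The holding cost is constant, and demands are i.i.d. in $[0,l]$ with a bounded density and mean $\mu$. When demands are known in advance and the horizon is long, the expected saving per period is $\Theta\big(\sqrt{\mu\varepsilon}\,\ln^{3/4}(l/\varepsilon)\big)$ as $\varepsilon\to0$. We identify the saving, up to a factor $1+o(1)$, with a discrepancy arising in random up-right matching. To first order it therefore depends on the demand distribution only through its mean. We also determine the saving for all forecast windows much longer than $l/\sqrt{\mu\varepsilon}$.

## 1 Introduction

In lot sizing with a minimum order quantity (MOQ), each period produces either nothing or an amount between the MOQ $l$ and the capacity $u$. Given demands $d_1,\dots,d_T$ with partial sums $D_t=d_1+\dots+d_t$, the feasible plans form the set

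$$S(l,u)=\Big\{x\in\mathbb R^T:\ I_t:=\sum_{s=1}^t x_s-D_t\ge0,\quad x_t\in\{0\}\cup[l,u],\quad t=1,\dots,T\Big\}.$$

Park and Klabjan [1] optimize non-increasing costs over this set. Their algorithm allows any $u$, while their linear programming formulations cover $u=l$ and $u=kl+\varepsilon$ with $k\ge2$. The remaining range, $u=l+\varepsilon$ with $0<\varepsilon<l$, describes a container that may be shipped when it is almost full. If demands are at most $l$, it is also the only range in which extra capacity reduces inventory (Lemma 1). We ask what the first units of this slack are worth.

As in the experiments of [1], demands are drawn independently. We assume that they lie in $[0,l]$ and have a common bounded density with mean $\mu$. A *$K$-policy*, for $1\le K\le T$, selects a feasible plan in which $x_t$ depends only on the demands up to period $t+K-1$. The choice $K=T$ gives deterministic lot sizing on a random instance. Let $\mathrm{OPT}(\varepsilon,K,T)$ be the infimum of $\mathbb E\sum_t I_t$ over $K$-policies for $S(l,l+\varepsilon)$. The *value of the slack* is

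$$V=\frac{\mathrm{OPT}(0,K,T)-\mathrm{OPT}(\varepsilon,K,T)}{T}.\tag{1}$$

Since a lot grows by at most $\varepsilon$, one might expect $V=O(\varepsilon)$. The true value is much larger, and it is governed by a planar problem. Call $A\subseteq[0,1]^2$ a *lower set* if it is closed under decreasing either coordinate. For a Poisson process $\Pi_z$ of intensity $z$ on the unit square, define

$$G(z)=\mathbb E\sup_{A\text{ lower}}\big(\Pi_z(A)-z|A|\big).\tag{2}$$

Three lines of earlier work are relevant:

1. algorithms for lot sizing with MOQ,
2. stochastic inventory control with restricted order sizes, and
3. random planar matching.

Polynomial algorithms for $S(l,u)$ were given by Okhrin and Richter [2] and Hellion *et al* [3]. Park and Klabjan [1] allow non-increasing MOQs, and Papadopoulos [4] recently improved the running time for piecewise concave costs. These algorithms solve a given instance but do not describe how the optimum depends on $u-l$.

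For random demand, Veinott [5] found the optimal policy for ordering in fixed batches, and Zhao and Katehakis [6] studied the structure of optimal policies under an MOQ. The uniform limiting distribution of inventory under batch ordering is classical [7]. We know of no earlier estimate of $V$ for small $\varepsilon$.

Up-right matching was introduced by Karp *et al* [8] to analyze bin packing. Its order $\sqrt N\ln^{3/4}N$ is due to Shor [9] for the lower bound, and to Leighton and Shor [10] and Rhee and Talagrand [11] for the upper bound; see also [12]. We use this theorem as given, and it is the source of our exponent $3/4$. Leading-order asymptotics for related curve problems in Gaussian noise appear in [13, 14]. From this literature we also borrow the correspondence between lower sets and Lipschitz curves, and the technique of binning curves before applying concentration.

Put $v=\mu\varepsilon/l^2$ and $H=\min\{K,1/v\}$. Under the demand assumption above, we prove the following as $\varepsilon\to0$; see also Table 1.

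1. If $vK^2\to\infty$, then $V=(1+o(1))\,l\,G(vH^2)/(2H)$ for any horizon $T\ge K$. Thus two demand distributions with the same mean give asymptotically the same saving.
2. Shorter forecasts lose the logarithmic factor.
3. Over a long horizon, with high probability, the production sequences of every feasible plan have average length $\Omega(v^{-1/2})$.

| Forecast window | Value of the slack | Reference |
|---|---|---|
| $vK^2$ bounded | $O(\sqrt\varepsilon)$, and $o(\sqrt\varepsilon)$ if $vK^2\to0$ | Theorem 2 |
| $vK^2\to\infty$ and $K\le1/v$ | $\Theta\big(\sqrt{\mu\varepsilon}\,\ln^{3/4}(vK^2)\big)$ | Theorem 1 |
| $K\ge1/v$ | $\Theta\big(\sqrt{\mu\varepsilon}\,\ln^{3/4}(l/\varepsilon)\big)$ | Theorem 1 |

Table 1: Inventory saved per period, for fixed $l$ and a fixed demand distribution

Section 2 relates plans to monotone curves. Section 3 determines $V$, and Section 4 treats short forecasts and short production sequences.

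## 2 Plans and Curves

The following assumptions hold throughout.

> **Demand assumption.** The demands are i.i.d. in $[0,l]$ with a bounded density and mean $\mu$. Their distribution does not depend on $\varepsilon$.

> **Cost assumption.** A plan costs $\sum_t I_t$. Up to a term independent of the plan, this is $\sum_t p_tx_t$ with the decreasing prices $p_t=T+1-t$.

We scale so that $l=1$ and $v=\mu\varepsilon$. Let $B\ge1$ bound the density, and write $\langle y\rangle=y-\lfloor y\rfloor$. The letters $c,C$ denote positive absolute constants. We fix $\delta\in(0,1/100]$ and set

$$\Lambda=\ln(1/v),\qquad m=\lceil\Lambda^{1.1}\rceil,\qquad L=\lceil\Lambda^{1.2}\rceil,\qquad n_0=\Lambda^{-1.3}/v,\qquad\eta=v^{10}.$$

Except in Lemma 1, $\varepsilon$ is small enough in terms of $\delta$ and the demand distribution. Proofs of Lemmas 2–6 are in Appendix A.

### 2.1 The Phase of a Plan

Call a plan *delayed* if it produces in period $t$ only when $I_{t-1}<d_t$.

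**Lemma 1.** Every $K$-policy can be replaced by a delayed $K$-policy whose lots are smaller than $2$, without increasing any inventory.

*Proof.* Put the lots of the given policy in a queue as they are ordered, cutting any lot of size at least $2$ into pieces in $[1,2)$. Produce the first lot in the queue whenever the stock does not cover the current demand. The queue is then nonempty because the given policy is feasible, and one lot suffices because $d_t\le1$. Cumulative production does not increase. □

Hence we consider only delayed plans, for which $0\le I_t<2$. When $\varepsilon=0$ there is only one, and its inventory is $I_t^0=\langle-D_t\rangle$.

The *phase* of a plan is $\theta_t=\sum_{s\le t}(x_s-1)^+$. It rises by at most $\varepsilon$ with each order. If $N_{s,t}$ counts the orders in periods $s+1,\dots,t$, then

$$I_t=N_{0,t}+\theta_t-D_t\ \ge\ \langle\theta_t-D_t\rangle.\tag{3}$$

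For real $\beta$, $0\le y<1$, and $Y=\langle D_t-\beta\rangle\ne0$, we have

$$\tfrac12-\langle\beta+y-D_t\rangle=\big(Y-\tfrac12\big)+\big(\mathbf 1\{Y\le y\}-y\big).\tag{4}$$

The event $Y=0$ has probability zero wherever we use (4). The identity says that raising the phase by $y$ costs $y$ and earns one unit if the point $Y$ is reached. A good phase is therefore a slowly increasing curve with many points and little area below it.

**Example.** Let $u=1.1$ and $d=(0.55,0.52,0.48,0.60)$, so that $\langle D_t\rangle=(0.55,0.07,0.55,0.15)$. Fixed lots give total inventory $2.68$. The plan $x=(1.07,0,1.08,0)$ has phase $(0.07,0.07,0.15,0.15)$. It reaches the points of periods 2 and 4, and saves $2-0.44=1.56$. □

**Lemma 2.**

(i) The density of $\langle D_j\rangle$ is at most $B$. For some $\rho<1$ and all $j\ge2$, it is within $B\rho^{j-2}$ of $1$. In particular, it is within $\eta$ of $1$ for $j\ge m$.

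(ii) For each $t$ there is an event $\mathcal E_t$ of probability at least $1-\eta$ on which every delayed plan satisfies
$$(1-\delta)\mu(t-s)+1\le N_{s,t}\le(1+\delta)\mu(t-s)\qquad\text{for all }0\le s\le t-m.$$

### 2.2 Curves in a Poisson Process

Let $\Psi(z)=\sqrt z\,\ln^{3/4}(e+z)$. This function increases and $\Psi(z)/z$ decreases, so $\Psi(z')\le(1+z'/z)\Psi(z)$. For $0\le\lambda\le1$ and any integrable $N\ge0$ we have

$$\Psi(\lambda z)\le\sqrt\lambda\,\Psi(z),\qquad \mathbb E\Psi(N)\le2\Psi(\mathbb EN).\tag{5}$$

Take $N$ independent uniform points in the unit square with independent fair signs $\sigma_i$. A minus point may be matched to a plus point above it and to its right. The up-right matching theorem [9, 10, 11] states that a maximum matching leaves $\Theta(\sqrt N\ln^{3/4}N)$ points unmatched in expectation.

Let $M_N$ be the largest sum of signs in a lower set. By the deficiency form of Hall's theorem, the number of unmatched points is $2M_N-\sum_i\sigma_i$. Hence

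$$c\,\Psi(N)\le\mathbb EM_N\le C\,\Psi(N)\qquad\text{for all }N\ge0.\tag{6}$$

**Lemma 3.** For $z\ge1$ and $|\gamma|\le1$, we have $c\Psi(z)\le G(z)\le C\Psi(z)$ and $|G((1+\gamma)z)-G(z)|\le C\sqrt{|\gamma|}\,G(z)$.

A *curve* is a continuous non-decreasing function $\phi:[0,n]\to[0,\infty)$. It is a *$b$-curve* if it is $b$-Lipschitz. Let $A_\phi=\{(t,y):0<t\le n,\ 0<y\le\phi(t)\}$. For a planar Poisson process $\Pi$ of unit intensity, put

$$\Delta(\phi)=\Pi(A_\phi)-|A_\phi|.$$

**Lemma 4.**

(i) Over the $b$-curves with $\phi(0)=0$ and $\phi(n)=bn/2$, we have $\mathbb E\sup\Delta=G(bn^2/4)$.

(ii) Consider a nonempty family of $b$-curves in which each of $\phi(0)$ and $\phi(n)$ is confined to a fixed interval of length $\gamma bn$. Over this family, $\mathbb E\sup\Delta\le G\big((1+2\gamma)^2bn^2/4\big)$.

The next lemma shows that cutting the time axis into a moderate number of blocks loses nothing to first order.

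**Lemma 5.** If $z\to\infty$ and $\kappa$ is an integer with $1\le\kappa\le\ln^{1.4}z$, then $G(\kappa^2z)=(1+o(1))\,\kappa\,G(z)$.

### 2.3 Comparison with the Demand Process

Given periods $s+1,\dots,s+n$ and a base phase $\beta$, let $Y_t=\langle D_{s+t}-\beta\rangle$ for $t=1,\dots,n$. For the analysis only, we spread these points in time by independent variables $\tau_t$, uniform on $(t-1,t]$. Define

$$\hat\Delta(\phi)=\sum_{t=1}^n\mathbf 1\{Y_t\le\phi(\tau_t)\}-\int_0^n\phi.$$

The $Y_t$ form a random walk on a circle, so they are dependent. In a window of height $w=o(1/L)$, the dependence has only a lower-order effect.

**Lemma 6.** Let $s\ge m$ and $n\le1/v$, and let $\beta$ be a function of $d_1,\dots,d_{s-m}$. Suppose that $Lw\to0$ and $nw\to\infty$ as $\varepsilon\to0$. For every fixed nonempty Borel family $\mathcal C$ of curves with values in $[0,w]$,
$$\Big|\mathbb E\sup_{\mathcal C}\hat\Delta-\mathbb E\sup_{\mathcal C}\Delta\Big|=o\big(\Psi(nw)\big),$$
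uniformly in $s$, $\beta$ and $\mathcal C$.

## 3 Value of the Slack

In this section $\varepsilon\to0$, $vK^2\to\infty$, and $T\ge K$. We show that $V$ is asymptotic to

$$\Gamma=\frac{G(vH^2)}{2H},\qquad H=\min\{K,1/v\}.$$

The constants in $O(\delta)$ and $O(\sqrt\delta)$ are absolute. All other asymptotic notation may depend on $\delta$ and the demand distribution, but is uniform over blocks and policies.

Let $\kappa=\lceil\delta^{-1}\max\{1,H/n_0\}\rceil$ and $\bar n=\lfloor2H/\kappa\rfloor$. Then
$$\delta\min\{K,n_0\}\le\bar n\le2\delta\min\{K,n_0\}.$$
Since $m=o(K)$, we have $T-m\ge\bar n/(3\delta)$. We can therefore divide periods $m+1,\dots,T$ into *blocks* with lengths between $\bar n$ and $(1+5\delta)\bar n$. A generic block is written $s+1,\dots,s+n$.

Lemma 5 applies to $\kappa$ and $z=vH^2/\kappa^2$. Indeed, if $K\le n_0$, then $\kappa$ is constant and $z\to\infty$. Otherwise $\kappa=O(\Lambda^{1.3})$ and $\ln z\ge(1-o(1))\Lambda$. As $n=(1+O(\delta))\,2H/\kappa$, Lemmas 3 and 5 give

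$$G\big((1+O(\delta))\,vn^2/4\big)=\big(1+O(\sqrt\delta)+o(1)\big)\,n\Gamma.\tag{7}$$

Every window used below has height $w=\Theta(vn)$. Because $vn\le\Lambda^{-1.3}$ and $vn^2\to\infty$, Lemma 6 applies with error $o(n\Gamma)$. Moreover, $n\Gamma\to\infty$, while $w$, $nm\varepsilon$ and $n^2\eta$ tend to zero. By Lemma 2, $|\mathbb EI_t^0-\frac12|\le\eta$ in every block.

Section 3.1 constructs a policy. Sections 3.2 and 3.3 prove the matching upper bound, and Section 3.4 collects the result.

### 3.1 A Tracking Policy

Let $b=(1-\delta)v$. The policy chooses a best curve in each block. Since the phase can move only when an order is placed, it aims $m$ periods ahead on that curve.

---

**Algorithm 1** TrackPhase

*Target.* Set $\Phi(t)=0$ for $t\le m$. For each block, put $\beta=b(s-m)/2$. Among the $b$-curves with $\phi(0)=0$ and $\phi(n)=bn/2$, choose one maximizing
$$\sum_{t=1}^n\big(\mathbf 1\{Y_t\le\phi(t)\}-\phi(t)\big),$$
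and set $\Phi(s+t)=\beta+\phi(t)$. Keep $\Phi$ constant after $T$.

*Production.* For $t=1,\dots,T$:

- if $I_{t-1}\ge d_t$, set $x_t=0$;
- otherwise, set $x_t=1+\min\{\varepsilon,\ \Phi(t+m)-\theta_{t-1}\}$.

---

Only the values $\phi(1),\dots,\phi(n)$ matter. They range over a compact set on which the objective is upper semicontinuous, so a maximizer exists. We break ties lexicographically. The pieces join to form a single $b$-curve $\Phi$.

**Lemma 7.** Algorithm 1 is a delayed $K$-policy. Almost surely on $\mathcal E_t$, it has $I_t\le\langle\Phi(t)-D_t\rangle+bm$.

*Proof.* By induction $\theta_t\le\Phi(t+m)$. All lots therefore lie in $[1,1+\varepsilon]$, and they cover demand because $d_t\le1$. The value $\Phi(t+m)$ uses demands only up to the end of the block containing $t+m$. These are known in period $t$, since $m+(1+5\delta)\bar n\le K$.

Let $r\le t$ be the last order period, which exists almost surely. Let $a<r$ be the last earlier order period with $\theta_a=\Phi(a+m)$, or let $a=0$ if there is none. Each order strictly between $a$ and $r$ raises the phase by $\varepsilon$, so
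$$\theta_{r-1}=\Phi(a+m)+\varepsilon(N_{a,t}-1).$$
This is at least $\Phi(t)$. If $a+m\ge t$, that follows from monotonicity. Otherwise, Lemma 2(ii) gives $\varepsilon(N_{a,t}-1)\ge b(t-a)$.

Since the plan is delayed, $I_t<x_r=1+\theta_t-\theta_{r-1}$. Thus $I_t-\theta_t+\Phi(t)$ is less than $1$. By (3) it is congruent to $\Phi(t)-D_t$ modulo $1$, so it is at most $\langle\Phi(t)-D_t\rangle$. Finally, $\theta_t-\Phi(t)\le\Phi(t+m)-\Phi(t)\le bm$. □

Take $w=bn/2$. Since $\phi(\tau_t)\le\phi(t)$ and $\sum_t\phi(t)\le\int\phi+w$, the maximum in Algorithm 1 is at least $\sup\hat\Delta-w$. By Lemmas 4(i) and 6, its mean is at least $G(bn^2/4)-o(n\Gamma)$.

The base $\beta$ is deterministic, so $|\mathbb EY_t-\frac12|\le\eta$. Combining (4), (7) and Lemma 7, and using $I_t<2$ outside $\mathcal E_t$, we obtain

$$\mathbb E\sum_{t=1}^n\big(I^0_{s+t}-I_{s+t}\big)\ \ge\ \big(1-O(\sqrt\delta)-o(1)\big)\,n\Gamma.\tag{8}$$

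In the first $m$ periods, Lemma 7 bounds the expected total loss by $m(bm+2\eta)=o(1)$.

### 3.2 Case: Upper Bound for $K\le n_0$

Now consider any delayed $K$-policy, and let $b=(1+\delta)v$. We first derive two estimates that hold for every $K$. For a block and a window height $w=\Theta(vn)$, define
$$W(\beta)=\sum_{t=1}^n\big(Y_t-\tfrac12\big)+\sup_\phi\hat\Delta(\phi),$$
where $\phi$ ranges over the $b$-curves with values in $[0,w]$.

**Lemma 8.** Let $\beta$ be a random variable such that, almost surely, $\beta\le\theta_{s+t}\le\beta+w$ and $Y_t\ne0$ for $t=1,\dots,n$. Then
$$\mathbb E\sum_{t=1}^n\big(I^0_{s+t}-I_{s+t}\big)\le\mathbb EW(\beta)+o(1).$$

*Proof.* Put $y_t=\theta_{s+t}-\beta$. On $\bigcap_t\mathcal E_{s+t}$, Lemma 2(ii) gives $y_{t'}-y_t\le b(t'-t)+m\varepsilon$ for $t\le t'$. The function
$$\phi(r)=\max\Big\{0,\ \max_t\big(y_t-b(t-1-r)^+\big)\Big\}$$
is a $b$-curve with values in $[0,w]$. On that event it satisfies $y_t\le\phi(r)\le y_t+m\varepsilon+b$ for $r\in(t-1,t]$. By (3) and (4),
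$$\sum_t\big(\tfrac12-I_{s+t}\big)\le W(\beta)+n(m\varepsilon+b).$$
The complementary event has probability at most $n\eta$. On it, the left side is at most $n/2$ and $W(\beta)\ge-n/2$. Take expectations and use $|\mathbb EI^0_{s+t}-\frac12|\le\eta$. □

Next, suppose that $\beta$ depends only on $d_1,\dots,d_{s-m}$. The first sum in $W(\beta)$ then has mean $o(1)$, and Lemma 6 lets us replace $\hat\Delta$ by $\Delta$.

Cover $[0,w]$ by intervals of length $\delta bn$, and group the curves by the intervals containing $\phi(0)$ and $\phi(n)$. There are $O(1)$ groups. Lemma 4(ii) and Lemma 9 of Appendix B give
$$\mathbb E\sup\Delta\le G\big((1+2\delta)^2bn^2/4\big)+O(\sqrt{nw}).$$
The last term is $o(\Psi(nw))=o(n\Gamma)$. By (7),

$$\mathbb EW(\beta)\le\big(1+O(\sqrt\delta)+o(1)\big)\,n\Gamma.\tag{9}$$

If $K\le n_0$, choose $\beta=\theta_{(s-m-K)^+}$ and $w=2K\varepsilon=\Theta(vn)$. By the definition of a $K$-policy, $\beta$ depends only on $d_1,\dots,d_{s-m}$. Also, $0\le\theta_{s+t}-\beta\le(n+m+K)\varepsilon\le w$. Lemma 8 and (9) yield

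$$\mathbb E\sum_{t=1}^n\big(I^0_{s+t}-I_{s+t}\big)\ \le\ \big(1+O(\sqrt\delta)+o(1)\big)\,n\Gamma.\tag{10}$$

### 3.3 Case: Upper Bound for $K>n_0$

With a longer forecast, a policy can enter a block at a phase chosen with knowledge of that block's demands. We show that even a free choice of this phase has only a lower-order effect.

Let $J=\lceil1/(n\varepsilon)\rceil$, $\beta=\lfloor J\theta_s\rfloor/J$, and $w=2n\varepsilon$. Lemma 8 applies. Since $W$ has period $1$, we have $W(\beta)\le\max_{0\le j<J}W(j/J)$, and each $W(j/J)$ satisfies (9).

Fix $j$. The variable $W(j/J)$ is a function of the Markov chain $(Y_t,\tau_t)_{t\le n}$, and changing one state changes it by at most $2$. Choose a constant $r\ge2$ with $B\rho^{r-2}\le\frac12$. By Lemma 2(i), the $r$-step transition density of $Y_t$ is at least $\frac12$. Two copies of the chain started from any two states can thus be coupled to coincide from a time of mean at most $2r$ onward.

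It follows that the Doob martingale of $W(j/J)$ along the chain has increments bounded by $2+4r$. The Azuma–Hoeffding inequality and the maximal inequality for sub-Gaussian variables [15] give
$$\mathbb E\max_jW(j/J)\le\max_j\mathbb EW(j/J)+(2+4r)\sqrt{2n\ln J}.$$

Here $vn=\Theta(\Lambda^{-1.3})$, so the last term is $O(\sqrt{n\ln\Lambda})$. By (7) and Lemma 3,
$$n\Gamma=\Theta\big(\sqrt n\,\sqrt{vn}\,\Lambda^{3/4}\big)=\Theta\big(\sqrt n\,\Lambda^{0.1}\big).$$
The last term is therefore $o(n\Gamma)$, and (10) holds in this case too.

### 3.4 Summary

For $t\le m$, (3) and (4) with $\beta=0$ give $I_t^0-I_t\le\mathbf 1\{\langle D_t\rangle\le m\varepsilon\}$. Any policy thus saves at most $Bm^2\varepsilon=o(1)$ in expectation before the first block.

Summing (8) and (10) over the blocks gives $V=(1+O(\sqrt\delta)+o(1))\Gamma$. Neither $V$ nor $\Gamma$ depends on $\delta$, which is arbitrary. Restoring the scale $l$ and applying Lemma 3 proves the main result.

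**Theorem 1.** Fix $l$ and let demands be i.i.d. in $[0,l]$, with a fixed bounded density and mean $\mu$. Put $v=\mu\varepsilon/l^2$ and $H=\min\{K,1/v\}$. Let $\varepsilon\to0$, and let $T\ge K$ vary in any way such that $vK^2\to\infty$. Then
$$V=(1+o(1))\,\frac{l\,G(vH^2)}{2H}.$$
In particular, there are absolute constants $c,C>0$ such that, eventually,
$$c\,\sqrt{\mu\varepsilon}\,\ln^{3/4}(vH^2)\ \le\ V\ \le\ C\,\sqrt{\mu\varepsilon}\,\ln^{3/4}(vH^2).$$
For deterministic lot sizing ($K=T$) with $T\ge1/v$,
$$V=(1+o(1))\,\frac{\mu\varepsilon}{2l}\,G\Big(\frac{l^2}{\mu\varepsilon}\Big)=\Theta\Big(\sqrt{\mu\varepsilon}\,\ln^{3/4}\frac l\varepsilon\Big).$$

A forecast of $v^{-1/2-\alpha}$ periods, for any fixed $\alpha>0$, thus obtains a constant fraction of the full value. Forecasting beyond $1/v$ periods adds nothing to first order.

The theorem also holds if a constant unit price and a constant fixed cost, both nonnegative, are added to the objective. For $\varepsilon<l=1$, the proof of Lemma 1 increases neither of these costs. Every delayed plan produces $D_T+O(1)$ units in $D_T+O(1+\varepsilon T)$ orders, and $1+\varepsilon T=o(T\Gamma)$.

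## 4 Short Forecasts and Short Production Sequences

We keep the assumptions of Section 2, with $l=1$. The scale $v^{-1/2}$ in Theorem 1 is also a threshold in the following two senses.

**Theorem 2.** For small $\varepsilon$ and all $1\le K\le T$, we have $V\le B(K+m)\varepsilon+2\eta$. Hence $V=O(\sqrt\varepsilon)$ if $vK^2$ is bounded, and $V=o(\sqrt\varepsilon)$ if $vK^2\to0$.

*Proof.* Fix $t$ and let $\beta=\theta_{(t-m-K)^+}$. By (3) and (4),
$$I_t\ge\langle\beta-D_t\rangle-\mathbf 1\{\langle D_t-\beta\rangle\le(K+m)\varepsilon\}.$$
If $t\le m$, the first term equals $I_t^0$. Otherwise $\beta$ depends only on $d_1,\dots,d_{t-m}$, so both this term and $I_t^0$ have mean within $\eta$ of $\frac12$. The indicator has mean at most $B(K+m)\varepsilon$. □

A period with $I_t=0$ is a *regeneration point*, and these points divide a plan into *production sequences*. In their experiments with $u=2l$, Park and Klabjan [1] lost nothing by allowing only sequences of at most ten periods. No fixed limit of this kind survives as $u$ approaches $l$.

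**Theorem 3.** For small $\varepsilon$ and every $T$, with probability at least $1-e^{-\sqrt v\,T}$, every plan in $S(1,1+\varepsilon)$ has fewer than $4\sqrt v\,T$ regeneration points among periods $1,\dots,T$.

*Proof.* The total demand $D$ between two regeneration points, or up to the first one, lies in $[N,N+N\varepsilon]$ for some integer $N$. Hence $\langle D\rangle\le\varepsilon D$.

Let $q_j=\mathbb P(\langle D_j\rangle\le\varepsilon D_j)$. For $j<m$ we have $q_j\le Bm\varepsilon$. For $j\ge m$, Hoeffding's inequality gives $\mathbb P(D_j>2\mu j)\le\eta$, so Lemma 2(i) gives $q_j\le2(1+\eta)vj+\eta\le3vj$. With $\lambda=3\sqrt v$,
$$\sum_{j\ge1}q_je^{-\lambda j}\le Bm^2\varepsilon+\frac{3v}{\lambda^2}=\frac13+o(1)<\frac1e.$$
Demands in disjoint intervals are independent. The probability that some plan has at least $r$ regeneration points is therefore at most
$$\sum_{j_1+\dots+j_r\le T}q_{j_1}\cdots q_{j_r}\le e^{\lambda T-r}.$$
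Take $r=\lceil4\sqrt v\,T\rceil$. □

If $\sqrt v\,T\to\infty$, a formulation restricted to production sequences of at most $1/(5\sqrt v)$ periods is thus infeasible with probability tending to one.

## 5 Conclusions

For i.i.d. demands in $[0,l]$ with a bounded density, a small gap between MOQ and capacity saves inventory of order $\sqrt{\mu\varepsilon}\ln^{3/4}(l/\varepsilon)$ per period, given a long enough forecast. The leading term depends only on the mean demand and is expressed by the function $G$.

We have not shown that $G(z)/(\sqrt z\ln^{3/4}z)$ converges, so Theorem 1 gives no numerical leading constant. The bound $d_t\le l$ is used in Lemma 1 and excludes the normally distributed demands tested in [1]. Larger demands force production ahead of need, and their effect on the leading term remains open.

## References

[1] Y. W. Park, D. Klabjan, Lot sizing with minimum order quantity, Discrete Applied Mathematics 181 (2015) 235–254.

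[2] I. Okhrin, K. Richter, An $O(T^3)$ algorithm for the capacitated lot sizing problem with minimum order quantities, European Journal of Operational Research 211 (2011) 507–514.

[3] B. Hellion, F. Mangione, B. Penz, A polynomial time algorithm to solve the single-item capacitated lot sizing problem with minimum order quantities and concave costs, European Journal of Operational Research 222 (2012) 10–16.

[4] K. Papadopoulos, Monge matrix searching for lot sizing with piecewise-concave production costs, arXiv:2610.03277 (2026).

[5] A. F. Veinott, The optimal inventory policy for batch ordering, Operations Research 13 (1965) 424–432.

[6] Y. Zhao, M. Katehakis, On the structure of optimal ordering policies for stochastic inventory systems with minimum order quantity, Probability in the Engineering and Informational Sciences 20 (2006) 257–270.

[7] G. Hadley, T. M. Whitin, Analysis of Inventory Systems, Prentice-Hall, 1963.

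[8] R. M. Karp, M. Luby, A. Marchetti-Spaccamela, A probabilistic analysis of multidimensional bin packing problems, Proceedings of the 16th ACM Symposium on Theory of Computing (1984) 289–298.

[9] P. W. Shor, The average-case analysis of some on-line algorithms for bin packing, Combinatorica 6 (1986) 179–200.

[10] T. Leighton, P. Shor, Tight bounds for minimax grid matching with applications to the average case analysis of algorithms, Combinatorica 9 (1989) 161–187.

[11] W. T. Rhee, M. Talagrand, Exact bounds for the stochastic upward matching problem, Transactions of the American Mathematical Society 307 (1988) 109–125.

[12] E. G. Coffman, P. W. Shor, A simple proof of the $O(\sqrt n\log^{3/4}n)$ upright matching bound, SIAM Journal on Discrete Mathematics 4 (1991) 48–57.

[13] F. Otto, M. Palmieri, C. Wagner, On minimizing curves in a Brownian potential, arXiv:2503.12471 (2025).

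[14] X. Cheng, F. Otto, M. Palmieri, Asymptotics of a planar isoperimetric problem with a white-noise volume term, arXiv:2609.08726 (2026).

[15] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

# APPENDIX

## A Proof of Lemmas

### Proof of Lemma 2

(i) Reduction modulo $1$ does not change the density $f$ of $d_1$, and convolution on the circle preserves the bound $B$. Each Fourier coefficient $\hat f(h)$ with $h\ne0$ has modulus below $1$, and these coefficients tend to zero. So they are all bounded in modulus by some $\rho<1$. By Parseval's identity, $\sum_{h\ne0}|\hat f(h)|^j\le B\rho^{j-2}$, which bounds the deviation of the density from $1$. The last claim follows from $m/\Lambda\to\infty$.

(ii) Let $\mathcal E_t$ be the event that $|D_t-D_s-\mu(t-s)|\le\delta\mu(t-s)/2$ for all $0\le s\le t-m$. By Hoeffding's inequality, it fails with probability at most $\sum_{j\ge m}2e^{-\delta^2\mu^2j/2}\le\eta$. Inventories of a delayed plan lie in $[0,2)$, so
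$$\frac{D_t-D_s-2}{1+\varepsilon}\le N_{s,t}\le D_t-D_s+2.$$
The claim follows since $m\to\infty$ and $\varepsilon\to0$. □

### Proof of Lemma 3

Let $\Pi_z'$ be an independent copy of $\Pi_z$. Then $\sup_A(\Pi_z(A)-\Pi_z'(A))$ is distributed as $M_N$, where $N$ is Poisson with mean $2z$. Jensen's inequality gives $G(z)\le\mathbb EM_N$.

Taking complements and rotating the square by a half turn shows that $\mathbb E\sup_A(z|A|-\Pi_z'(A))=G(z)$. Hence $\mathbb EM_N\le2G(z)$.

By (5) and (6), $G(z)\le C\Psi(z)$ for all $z\ge0$. For $z\ge1$, Cantelli's inequality gives $\mathbb P(N\ge z)\ge1/3$, so $G(z)\ge c\Psi(z)$.

Finally, superposition of independent processes and Jensen's inequality give $G(z_1)\le G(z_1+z_2)\le G(z_1)+G(z_2)$. Thus
$$|G((1+\gamma)z)-G(z)|\le G(|\gamma|z)\le C\sqrt{|\gamma|}\,\Psi(z),$$
and the lower bound on $G(z)$ completes the proof. □

### Proof of Lemma 4

Give the point $(t,y)$ the new coordinates $(y,\,y-bt)$. This map multiplies areas by $b$. Extend a $b$-curve by constants outside $[0,n]$. The region below it is closed under decreasing either new coordinate. To see this, suppose that $y\le\phi(t)$, $y'\le y$ and $y'-bt'\le y-bt$. Then $y'\le y-b(t-t')^+\le\phi(t')$.

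(ii) Let the two intervals be $[y_0,y_0+h]$ and $[y_1,y_1+h]$, where $h=\gamma bn$. Along a $b$-curve, the first new coordinate is non-decreasing and the second is non-increasing. All graphs in the family therefore lie in
$$R=\{(t,y):\ y_0\le y\le y_1+h,\quad y_1-bn\le y-bt\le y_0+h\}.$$
In the new coordinates, $R$ is a rectangle whose two side lengths sum to $bn+2h$. Its original area is thus at most $(1+2\gamma)^2bn^2/4$.

Since $R$ is convex, the sets $A_\phi$ all agree outside $R$, and this common part contributes mean zero. Inside $R$, each $A_\phi$ is a lower set of $R$ intersected with the fixed region $Q=(0,n]\times(0,\infty)$. By Jensen's inequality, conditional on the points in $Q$, dropping this intersection cannot decrease the expected supremum. Rescaling $R$ to a square gives the bound $G(|R|)$, and $G$ is non-decreasing.

(i) The upper bound is (ii) with $\gamma=0$, and here $|R|=bn^2/4$. For the lower bound, take a lower set of $R$ and let $F$ be its Poisson points. Replacing it by the smallest lower set containing $F$ keeps the points and does not increase the area. Define
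$$\phi(t)=\max\big\{y'-b(t'-t)^+:\ (t',y')\in F\cup\{(0,0),(n,bn/2)\}\big\}.$$
This is a $b$-curve with the required endpoints. Up to the boundary of $R$, the set $A_\phi\cap R$ is exactly that smallest lower set. □

### Proof of Lemma 5

Put $n=2\sqrt z$. By Lemma 4(i), $G(\kappa^2z)=\mathbb E\sup\Delta$ over the $1$-curves on $[0,\kappa n]$ that run from $0$ to $\kappa n/2$. Requiring $\phi(in)=in/2$ for all $i$ splits the problem into $\kappa$ translated copies of the problem of length $n$, up to a term of mean zero. Hence $G(\kappa^2z)\ge\kappa G(z)$.

Conversely, fix $\gamma\in(0,1/100]$. Group the curves by the intervals $[j\gamma n,(j+1)\gamma n)$ that contain their values at the times $in$. There are at most $(\kappa/\gamma)^\kappa$ groups, and all curves lie in a rectangle of area $2\kappa^2z$. Apply Lemma 4(ii) to each of the $\kappa$ pieces within a group, and then apply Lemma 9:
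$$G(\kappa^2z)\le\kappa\,G\big((1+2\gamma)^2z\big)+C\kappa\sqrt{z\kappa\ln(2\kappa/\gamma)}.$$
Since $\sqrt\kappa\le\ln^{0.7}z$, the last term is $o(\kappa\Psi(z))$. Use Lemma 3 and then let $\gamma\to0$. □

### Proof of Lemma 6

We use Bernstein's device of alternating long and short intervals. Divide $(0,n]$ into $\nu=\lfloor n/(L+m)\rfloor$ cells and a remainder. Each cell consists of a *body* of $L$ periods followed by a *gap* of $m$ periods. Both $\hat\Delta$ and $\Delta$ split into contributions from the bodies, the gaps and the remainder.

Only points of height at most $w$ matter. Given the past, each period yields such a point with probability at most $Bw$. In either process, the set $\xi$ of these points in $r$ consecutive periods therefore satisfies

$$\mathbb P(|\xi|\ge j)\le(Brw)^j,\qquad\mathbb E\,|\xi|(|\xi|-1)\le(Brw)^2.\tag{11}$$

Put $q=BLw$. Then $q\to0$, and we may assume $q\le\frac12$.

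1. *Remainder.* In either process, the supremum of its absolute contribution has mean at most $(B+1)(L+m)w=o(1)$.

2. *Independence.* Given the earlier bodies, the first $Y_t$ of a body has density within $\eta$ of $1$, by Lemma 2(i). For the first body this uses the assumption on $\beta$. The bodies are thus within $\nu\eta$ in total variation of independent bodies, each started from a uniform point. The same is true, separately, of the gaps.

   Each contribution to $\hat\Delta$ is bounded by $n$ in absolute value. We may therefore use the independent versions when estimating either contribution, at a cost of at most $2n\nu\eta=o(1)$. In these versions every $Y_t$ is uniform. Their points have Lebesgue mean measure, as the Poisson points do, and (11) still holds.

3. *Gaps.* By (11), a gap has $\nu\,\mathbb P(|\xi|\ge j)\le(Bm/L)\,2^{1-j}\,nw$. By Lemma 10 and (5), the supremum of the absolute contribution of all gaps has mean at most $C\sqrt{Bm/L}\,\Psi(nw)$ in either process. This is $o(\Psi(nw))$.

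4. *Bodies.* Let $\xi$ and $\pi$ be the demand points and the Poisson points of one body. For each of them, the density of the event that it consists of a single point at a given location is at most $1$. By (11), this density has integral at least $Lw-q^2$ over a region of area $Lw$. Each set has two or more points with probability at most $q^2/2$. Their laws are therefore within $2q^2$ in total variation.

   Couple $\xi_i$ and $\pi_i$ optimally, identically and independently in all bodies. Let $(\xi_i',\pi_i')=(\xi_i,\pi_i)$ if the two sets differ, and let both be empty otherwise. Write $\xi(\phi)$ for the number of points of $\xi$ on or below $\phi$. Then
   $$\xi_i(\phi)-\pi_i(\phi)=\xi_i'(\phi)-\pi_i'(\phi),\qquad\mathbb E\xi_i'(\phi)=\mathbb E\pi_i'(\phi).$$
   We have $\mathbb P(|\xi_i'|\ge1)\le2q^2$, and $\mathbb P(|\xi_i'|\ge j)\le q^j$ for $j\ge2$. Hence $\nu\,\mathbb P(|\xi_i'|\ge j)\le2Bq\,2^{1-j}\,nw$ for all $j\ge1$, and likewise for $\pi_i'$. Applying Lemma 10 to both sequences gives
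   $$\mathbb E\sup_\phi\Big|\sum_i\big(\xi_i(\phi)-\pi_i(\phi)\big)\Big|\le C\sqrt{Bq}\,\Psi(nw)=o\big(\Psi(nw)\big).$$

None of these bounds depends on $s$, $\beta$ or $\mathcal C$. Adding them proves the lemma. □

## B Additional Lemmas

**Lemma 9.** Let $\mathcal C_1,\dots,\mathcal C_J$ be nonempty Borel families of curves from $[0,n]$ to $[0,w]$, where $nw\ge1$. Then
$$\mathbb E\max_i\sup_{\mathcal C_i}\Delta\le\max_i\mathbb E\sup_{\mathcal C_i}\Delta+C\sqrt{nw\ln(2J)}.$$

*Proof.* Put $z=nw$. Generate $\Pi$ in the rectangle as the first $N$ terms of a sequence of independent uniform points, where $N$ is Poisson with mean $z$. Replacing $N$ by $\lceil z\rceil$ changes every supremum by at most $|N-\lceil z\rceil|$, which has mean at most $\sqrt z+1$.

After this replacement, moving one point changes each supremum $Z_i$ by at most $1$. The bounded differences inequality [15] gives $\mathbb Ee^{\lambda(Z_i-\mathbb EZ_i)}\le e^{\lambda^2\lceil z\rceil/8}$. Hence $\mathbb E\max_i(Z_i-\mathbb EZ_i)\le\sqrt{\lceil z\rceil(\ln J)/2}$. □

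**Lemma 10.** Let $\xi_1,\dots,\xi_\nu$ be random finite sets of points lying in successive disjoint time intervals. Suppose that they are independent and identically distributed up to translation in time, with a finite, absolutely continuous mean measure. Then, over all curves $\phi$,
$$\mathbb E\sup_\phi\Big|\sum_i\big(\xi_i(\phi)-\mathbb E\xi_i(\phi)\big)\Big|\le C\sum_{j\ge1}\Psi\big(\nu\,\mathbb P(|\xi_1|\ge j)\big).$$

*Proof.* By symmetrization [15], the left side is at most $2\,\mathbb E\sup_\phi|\sum_i\sigma_i\xi_i(\phi)|$, where the $\sigma_i$ are independent fair signs. Number the points of each $\xi_i$ in time order, and split the sum according to this number $j$.

Fix $j$ and condition on the set of indices $i$ with $|\xi_i|\ge j$. Let $N_j$ be its size. The corresponding $j$th points are ordered in time by $i$, and their heights are i.i.d. with a continuous distribution. Their relative order is thus that of $N_j$ uniform points in a square, and they carry independent fair signs.

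After time is reversed, the points below a curve form a lower set. The expected supremum of the absolute signed sum for this $j$ is therefore at most $2\,\mathbb EM_{N_j}$. By (5) and (6), this is at most $C\Psi(\mathbb EN_j)$. Summing over $j$ completes the proof. □
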